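# The Price of Asymmetry: Sharp Limits of SRG Robustness Tests over Star-Shaped Uncertainty Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao, Braun and Chen studied the uncertainties whose scaled relative graph (SRG), taken about some unknown axis, lies in a given planar region. Their robustness test is exact for a fixed axis precisely when the region is mirror symmetric and circularly connected about that axis. We determine how much is lost for other regions, and how much additional axes can recover. Consider compact star-shaped regions lying between two origin-centred discs with ratio of radii $\kappa$. With the best choice of $m$ axes, the test underestimates the matrix robustness margin by a worst-case factor, over all dimensions, of exactly
$$\max\{\kappa^{1/(m+1)},\ \min\{\kappa,\,2/\sqrt3\}\}.$$
No test that reads only $m$ SRGs of the plant can improve on $\kappa^{1/(m+1)}$, and convex regions already force this loss up to an absolute constant. The constant $2/\sqrt3$ comes from a sharp norm inequality for sections of the Davis–Wielandt shell. We also characterise the compact star-shaped regions for which one plant-dependent axis always suffices. They need not be mirror symmetric. Finally, the same worst-case factor holds for stable real rational systems when the region is strictly star-shaped and independent of frequency.

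## I. INTRODUCTION

A graphical robustness test replaces a multivariable plant by a planar picture. When the test is only sufficient, its value depends on how much of the true stability margin it gives away. It also matters where the loss comes from. A loss caused by the test can be repaired by a better test, whereas a loss caused by the picture cannot.

The scaled relative graph (SRG) [1], [2] is such a picture, recording gain and angle together. Its rotated version, the $\theta$-SRG, is a projection of the three-dimensional Davis–Wielandt (DW) shell [3]. Separation of DW shells characterises nonsingularity over a unitary orbit [4], [5], and has been applied to mixed gain and phase uncertainty [6]. For two given matrices, separation of the shells is equivalent to separation of the $\theta$-SRGs for a suitable $\theta$ [3]. Exact $\theta$-SRG conditions have since been obtained for cyclic loops with certain gain- and phase-bounded uncertainties [7].

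The closest work is that of Zhang, Zhao, Braun and Chen [8]. They introduced the set of all matrices whose $\vartheta$-SRG lies in a region $\mathbf X$ for some unspecified $\vartheta$. They showed that robust nonsingularity follows if the inverse $\theta$-SRG of the negated plant avoids the *$\theta$-circular hull* of $\mathbf X$. For a fixed $\theta$ and matrices of size at least two, this condition is necessary for all plants if and only if $\mathbf X$ is $\theta$-symmetric and $\theta$-circularly connected [8, Thm. 2].

That theorem does not measure the loss for other regions. Nor does it settle what happens when $\theta$ is chosen after seeing the plant, as the stability condition [8, Thm. 4] permits. Its counterexamples are scalar matrices, and a different axis certifies each of them. We are not aware of earlier bounds on this loss beyond those given by the small-gain theorem.

Our contributions concern compact star-shaped regions, with $\kappa$ the ratio of outer to inner radius.

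1. We compute the exact worst-case loss of the circular-hull test with $m$ optimally chosen axes. For the test of [8] and $\kappa\geqslant4/3$ it is $\sqrt\kappa$, against $\kappa$ for the small-gain test. The proof rests on an analogue, for one section of the DW shell, of Mirman's theorem on triangular bounds for the numerical range [9], [10].
2. We construct plants that $m$ SRGs cannot tell apart, but whose margins differ by a factor approaching $\kappa^{1/(m+1)}$. The circular-hull test therefore has the smallest worst-case loss among all tests based on $m$ SRGs whenever $\kappa^{1/(m+1)}\geqslant2/\sqrt3$.
3. We characterise the regions for which one plant-dependent axis gives an exact matrix test.
4. We transfer the worst-case formula to real rational systems, for frequency-independent, strictly star-shaped regions.

*Outline.* Sec. II defines the tests and margins. Sec. III contains the matrix results and Sec. IV the system results. The longer proofs are in the Appendix.

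### A. Notation

We write $\mathbf i=\sqrt{-1}$, $\mathbb T$ for the unit circle, and $\mathbf D_r$ for the closed disc of radius $r$ about the origin. Inner products are linear in the second argument, and $\|\cdot\|$ is the Euclidean or spectral norm. Put $\ell_\theta(w):=\operatorname{Re}(e^{-\mathbf i\theta}w)$.

Let $A\subseteq\mathbb T$ be closed. Its convex hull is $\operatorname{co}A$. The union of all chords with both ends in $A$, including the points of $A$, is $\operatorname{chd}A$. These sets can differ, for instance when $A$ has three points.

For nonempty $A$, a *gap* is a component of $\mathbb T\setminus A$. We identify it with an interval of angles $(c-h,c+h)$, and call $e^{\mathbf ic}$ its *midpoint* and $h\in(0,\pi]$ its *half-width*. Its *cap* is $\{w\in\mathbf D_1:\ell_c(w)>\cos h\}$. The caps are disjoint, convex and relatively open in $\mathbf D_1$. Their union is $\mathbf D_1\setminus\operatorname{co}A$.

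## II. PROBLEM FORMULATION

### A. Region-Induced Uncertainties

The $\theta$-SRG of $\Delta\in\mathbb C^{n\times n}$ is
$$\mathbf{SRG}_\theta(\Delta):=\Big\{\|\Delta u\|e^{\mathbf i(\theta\pm\varphi)}:\ \|u\|=1,\ \|\Delta u\|\cos\varphi=\ell_\theta(\langle u,\Delta u\rangle)\Big\}.$$
Following [8], a compact region $\mathbf X\subset\mathbb C$ induces the uncertainty set
$$\mathcal U(\mathbf X):=\{\Delta\in\mathbb C^{n\times n}:\ \mathbf{SRG}_\vartheta(\Delta)\subseteq\mathbf X\text{ for some }\vartheta\in\mathbb R\}.$$
We say that *matrix robust nonsingularity (MRN) holds for* $(G,\mathbf X)$ if $\det(I+G\Delta)\neq0$ for all $\Delta\in\mathcal U(\mathbf X)$.

The *section* of $\mathbf X$ at radius $\gamma>0$ is $A_\gamma:=\{\zeta\in\mathbb T:\gamma\zeta\in\mathbf X\}$. The region is *star-shaped* if $\tau\mathbf X\subseteq\mathbf X$ for all $\tau\in[0,1]$. In that case $A_\gamma$ shrinks as $\gamma$ grows. For $\kappa\geqslant1$, let $\mathfrak R_\kappa$ be the class of compact star-shaped regions with
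$$\mathbf D_r\subseteq\mathbf X\subseteq\mathbf D_{\kappa r}\quad\text{for some }r>0.$$

### B. Tests with Several Axes

For a vector $x$ with $Gx\ne0$, put
$$\gamma(x):=\frac{\|x\|}{\|Gx\|},\qquad w(x):=-\frac{\langle Gx,x\rangle}{\|Gx\|\,\|x\|}.$$
The inverse $\theta$-SRG, written $\mathbf{SRG}^{-1}_\theta(-G)$, consists of the points $\gamma(x)e^{\mathbf i(\theta\pm\varphi)}$ with $\cos\varphi=\ell_\theta(w(x))$. The $\theta$-circular hull $\operatorname{cir}^\theta\mathbf X$ of [8] is the region whose section at radius $\gamma$ is $\{\zeta\in\mathbb T:\ell_\theta(\zeta)\in\ell_\theta(\operatorname{co}A_\gamma)\}$.

**Definition 1 ($m$-Axis Test).** The pair $(G,\mathbf X)$ *passes the $m$-axis test* if there are $\theta_1,\dots,\theta_m$ such that, for every $\gamma>0$, some $j$ satisfies
$$\mathbf{SRG}^{-1}_{\theta_j}(-G)\cap\operatorname{cir}^{\theta_j}\mathbf X\cap\gamma\mathbb T=\emptyset.\tag{1}$$

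For $m=1$ this is the condition of [8, Thm. 2] with the best axis. Larger $m$ allows different axes at different gains.

### C. Robustness Margins

For $G\neq0$ and $\mathbf X\in\mathfrak R_\kappa$, define
$$\begin{aligned}k_*(G,\mathbf X)&:=\sup\{k>0:\text{MRN holds for }(G,k\mathbf X)\},\\ k_m(G,\mathbf X)&:=\sup\{k>0:(G,k\mathbf X)\text{ passes the $m$-axis test}\}.\end{aligned}$$
Both properties persist when $k$ decreases. Lemma 1 below gives
$$\frac1{\kappa r\|G\|}\leqslant k_m\leqslant k_*\leqslant\frac1{r\|G\|}.$$

We ask three questions. *How large can $k_*/k_m$ be? Can another test do better with $m$ SRGs? For which regions is one axis always enough?*

## III. MATRIX ROBUST NONSINGULARITY

### A. Preliminaries on Sections of Davis–Wielandt Shells

Define
$$W_\gamma:=\{w(x):\gamma(x)=\gamma\},\qquad N_\gamma:=\{w(x):\gamma(x)\leqslant\gamma\}.$$
Up to scaling, $W_\gamma$ is a horizontal section of the inverse DW shell of $-G$. The union of these sections is a normalised numerical range; see [11] for its relation to the shell. Both sets are empty for $\gamma<1/\|G\|$.

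The first lemma restates [8, Corol. 1 and Prop. 2] in these coordinates.

**Lemma 1.** *Let $\mathbf X$ be compact.*

1. *MRN holds for $(G,\mathbf X)$ if and only if $W_\gamma\cap\operatorname{chd}A_\gamma=\emptyset$ for all $\gamma>0$.*
2. *Condition (1) holds if and only if $\ell_{\theta_j}(W_\gamma)\cap\ell_{\theta_j}(\operatorname{co}A_\gamma)=\emptyset$.*

*In particular, passing the $m$-axis test implies MRN.*

*Proof.* Item 2 follows from the definitions. MRN fails exactly when some $\Delta\in\mathcal U(\mathbf X)$ maps $u:=-Gx$ to $x$, for some $x\neq0$. In that case both points $\zeta\in\mathbb T$ with $\ell_\vartheta(\zeta)=\ell_\vartheta(w(x))$ belong to $A_{\gamma(x)}$, and $w(x)$ lies on the chord joining them.

Conversely, let $\gamma(x)=\gamma$ and $w(x)=p\zeta_1+(1-p)\zeta_2$, with $\zeta_1,\zeta_2\in A_\gamma$ and $p\in[0,1]$. Normalise $\|u\|=1$. If $n=1$, take $\Delta=\gamma w(x)$. Otherwise put
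$$\Delta_0=\gamma\operatorname{diag}(\zeta_1,\zeta_2,\dots,\zeta_2),\qquad u_0=(\sqrt p,\sqrt{1-p},0,\dots,0)^{\mathsf T}.$$
About the axis bisecting $\zeta_1$ and $\zeta_2$, the SRG of $\Delta_0$ is $\{\gamma\zeta_1,\gamma\zeta_2\}$. The pairs $(u_0,\Delta_0u_0)$ and $(u,x)$ have the same Gram matrix. Hence a matrix unitarily similar to $\Delta_0$ maps $u$ to $x$. ∎

Lemma 1 exposes two sources of loss. First, the direction separating $W_\gamma$ from $A_\gamma$ may turn as $\gamma$ varies. Second, $W_\gamma$ may avoid every chord while lying inside a triangle of chords, in which case no direction separates it.

The next lemma limits the second effect. Mirman's theorem states that a matrix whose numerical range lies in a triangle inscribed in $\mathbb T$ is a contraction [9], [10]. Here the hypothesis is imposed only on vectors of unit gain.

**Lemma 2 (Triangle Bound).** *Let $T\in\mathbb C^{n\times n}$ have spectral radius less than $1$. Suppose that $\langle x,Tx\rangle$ lies in the interior of a fixed triangle inscribed in $\mathbb T$ whenever $\|x\|=\|Tx\|=1$. Then $\|T\|<2/\sqrt3$. The constant is best possible.*

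*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $\mathbf X$ be compact and star-shaped, let MRN hold for $(G,\mathbf X)$, and let $A_\gamma$ and $N_\gamma$ be nonempty. Then $N_\gamma$ lies in the cap of a single gap of $A_\gamma$, provided that*
$$\gamma\|G\|\geqslant2/\sqrt3\qquad\text{or}\qquad\operatorname{chd}A_\gamma=\operatorname{co}A_\gamma.$$
*The second alternative holds whenever $A_\gamma$ has at most two components.*

*Proof.* The set of $x\neq0$ with $\langle x,(G^{\mathsf H}G-\gamma^{-2}I)x\rangle\geqslant0$ is connected. Indeed, one can shrink the component of $x$ in the negative spectral subspace to zero, and a complex subspace with its origin removed is connected. Hence $N_\gamma$ is connected. It avoids $\operatorname{chd}A_\gamma$ by Lemma 1, since $A_\gamma\subseteq A_{\gamma'}$ for $\gamma'\leqslant\gamma$. It therefore suffices to show that $N_\gamma$ avoids $\operatorname{co}A_\gamma$. This is immediate under the second alternative.

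Suppose $N_\gamma$ meets $\operatorname{co}A_\gamma$. By Carathéodory's theorem it meets a triangle with vertices in $A_\gamma$. As it avoids the edges, it lies wholly in the interior. Put $T=-\gamma G$. An eigenvalue of $T$ of modulus at least $1$ would give a point of $N_\gamma\cap\mathbb T$, so there is none. If $\|x\|=\|Tx\|=1$, then $\langle x,Tx\rangle=\overline{w(x)}$ lies inside the conjugate triangle. Lemma 2 now gives $\gamma\|G\|<2/\sqrt3$.

Finally, suppose $A_\gamma$ has at most two components. Among any three of its points, two are joined by an arc in $A_\gamma$ that misses the third. The chords from the third point to this arc cover the triangle. ∎

### B. Worst-Case Conservatism

**Theorem 1 (Matrix Worst-Case Loss).** *For $\kappa\geqslant1$ and $m\geqslant1$,*
$$\sup\frac{k_*(G,\mathbf X)}{k_m(G,\mathbf X)}=L_m(\kappa):=\max\Big\{\kappa^{1/(m+1)},\ \min\Big\{\kappa,\frac2{\sqrt3}\Big\}\Big\}.$$
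*The supremum is over all $n$, all nonzero $G\in\mathbb C^{n\times n}$ and all $\mathbf X\in\mathfrak R_\kappa$. If it is restricted to regions whose sections have at most two components, it equals $\kappa^{1/(m+1)}$.*

*Proof.* See Appendix B. ∎

For the test of [8] with its best axis, the worst-case loss is thus
$$L_1(\kappa)=\begin{cases}\kappa,&1\leqslant\kappa\leqslant2/\sqrt3,\\ 2/\sqrt3,&2/\sqrt3\leqslant\kappa\leqslant4/3,\\ \sqrt\kappa,&\kappa\geqslant4/3.\end{cases}$$

**Remark 1.** The two terms in $L_m$ correspond to the two hypotheses of [8, Thm. 2]. Circularly connected regions have sections with at most two components, and the first term is already forced by asymmetric regions of this kind. The second term is already forced by a symmetric region that is not circularly connected, with a real $2\times2$ plant.

**Remark 2.** The axes that achieve the upper bound are explicit. They are midpoints of gaps whose caps contain $w(e)$, where $e$ is a top right singular vector of $G$.

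### C. Limits of Arbitrary Tests

A more elaborate test might combine several SRGs at the same radius. To cover every such possibility, consider any rule that receives the region, the dimension, and $m$ pairs $\big(\theta_j,\mathbf{SRG}^{-1}_{\theta_j}(-G)\big)$. We require only that it never accepts a pair for which MRN fails. The axes may be chosen with full knowledge of the plant and the region.

**Theorem 2 (Indistinguishable Plants).** *Let $m\geqslant1$ and $1<\lambda<\kappa^{1/(m+1)}$. There are a region $\mathbf X\in\mathfrak R_\kappa$ and a real normal matrix $G$ of size $4m+6$ with the following properties.*

1. *MRN holds for $(G,\mathbf X)$.*
2. *For every choice of $\theta_1,\dots,\theta_m$, there is a real normal $G'$ of the same size such that MRN fails for $(G',\mathbf X/\lambda)$, although*
$$\mathbf{SRG}^{-1}_{\theta_j}(-G')=\mathbf{SRG}^{-1}_{\theta_j}(-G),\qquad j=1,\dots,m.$$

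*The region is the union of a disc and $m+1$ sectors, and its nonempty sections are connected.*

*If $\kappa^{1/(m+1)}>20$, items 1 and 2 also hold for a convex $\mathbf X\in\mathfrak R_\kappa$, with $\lambda=\kappa^{1/(m+1)}/20$ and with complex diagonal matrices of size $2m+3$ in place of the real ones.*

*Proof.* See Appendix C. ∎

Every rule of the above kind must reject $(G,k\mathbf X)$ for all $k\geqslant1/\lambda$, although $k_*(G,\mathbf X)\geqslant1$. Its worst-case loss is therefore at least $\kappa^{1/(m+1)}$. For example, when $\kappa>2$, certifying the margin within a factor of two throughout $\mathfrak R_\kappa$ takes exactly $\lceil\log_2\kappa\rceil-1$ SRGs.

### D. Regions with an Exact One-Axis Test

**Theorem 3 (Exactness).** *Let $\mathbf X\neq\{0\}$ be a nonempty compact star-shaped region, and let $R=\max_{z\in\mathbf X}|z|$. The following statements are equivalent.*

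1. *For every $n$ and every $G\in\mathbb C^{n\times n}$, MRN for $(G,\mathbf X)$ implies that $(G,\mathbf X)$ passes the one-axis test.*
2. *The same implication holds for $n=2$.*
3. *Both of the following hold:*
   - *(a) for $0<\gamma\leqslant R$, every gap of $A_\gamma$ has the same midpoint as the gap of $A_R$ containing it;*
   - *(b) $\operatorname{chd}A_R=\operatorname{co}A_R$.*

*Proof.* See Appendix D. ∎

Condition (a) asks each indentation of $\mathbf X$ to have an axis of symmetry of its own. Different indentations may have different axes. No regularity of the boundary is assumed.

**Example 1.** Let $\mathbf X=\{z\in\mathbf D_1:\operatorname{Re}z\leqslant0.8,\ \operatorname{Im}z\leqslant0.9\}$. This region has no axis of symmetry through the origin, so no fixed $\theta$ gives an exact test [8, Thm. 2]. However, every gap has midpoint $1$ or $\mathbf i$, these two families of gaps never merge, and $A_1$ has two components. By Theorem 3 and its proof, MRN holds if and only if the condition of [8] holds with $\theta=0$ or with $\theta=\pi/2$.

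## IV. SYSTEM ROBUST STABILITY

Let $\mathcal{RH}_\infty^{n\times n}$ denote the real rational stable transfer matrices. We call $(G,\mathbf X)$ *robustly stable* if $(I+G\Delta)^{-1}\in\mathcal{RH}_\infty^{n\times n}$ for every $\Delta\in\mathcal{RH}_\infty^{n\times n}$ satisfying $\Delta(\mathbf i\omega)\in\mathcal U(\mathbf X)$ for all $\omega\in[0,\infty]$.

Let $K_*(G,\mathbf X)$ be the supremum of the $k$ for which $(G,k\mathbf X)$ is robustly stable. The margin certified by the frequencywise test is
$$K_m(G,\mathbf X):=\inf_{\omega\in[0,\infty]}k_m(G(\mathbf i\omega),\mathbf X),$$
where the margins of the zero matrix are $+\infty$. The axes may depend on frequency in any way. Since the circular hull of a star-shaped region is star-shaped, $K_1$ is the margin certified by [8, Thm. 4].

Call $\mathbf X$ *strictly star-shaped* if $\tau\mathbf X\subseteq\operatorname{int}\mathbf X$ for all $\tau\in[0,1)$.

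**Theorem 4 (System Worst-Case Loss).** *For $\kappa\geqslant1$ and $m\geqslant1$, the supremum of $K_*/K_m$ over all $n$, all nonzero $G\in\mathcal{RH}_\infty^{n\times n}$ and all strictly star-shaped $\mathbf X\in\mathfrak R_\kappa$ equals $L_m(\kappa)$. It is approached by static plants.*

*Proof.* We first show that
$$K_*(G,\mathbf X)=\inf_{\omega\in[0,\infty]}k_*(G(\mathbf i\omega),\mathbf X).\tag{2}$$
If $k$ is below the infimum, then $\det(I+\tau G\Delta)$ has no zero on the extended imaginary axis, for any admissible $\Delta$ and any $\tau\in[0,1]$. The generalised Nyquist criterion [12] gives stability, as in [8, Sec. IV].

For the reverse inequality we use a standard peak-function construction. Let $k'>k>k_*(G(\mathbf i\omega_0),\mathbf X)$. Choose $\Delta_0\in\mathcal U(k\mathbf X)$ and $x\neq0$ with $\Delta_0G(\mathbf i\omega_0)x=-x$. Strict star-shapedness gives $\delta>0$ with $k\mathbf X+\mathbf D_{2\delta}\subseteq k'\mathbf X$.

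For a unit vector $u$, put $v=e^{-\mathbf i\vartheta}\Delta u$ and $a=\operatorname{Re}\langle u,v\rangle$. The corresponding SRG points are $e^{\mathbf i\vartheta}(a\pm\mathbf i\|v-au\|)$, and each is a $1$-Lipschitz function of $v$. Thus
$$\mathbf{SRG}_\vartheta(\Delta+E)\subseteq\mathbf{SRG}_\vartheta(\Delta)+\mathbf D_{\|E\|}.$$
Every matrix within $2\delta$ of the segment $[0,1]\Delta_0$ therefore belongs to $\mathcal U(k'\mathbf X)$.

If $\omega_0\in\{0,\infty\}$, move it slightly into $(0,\infty)$. A rank-one change of $\Delta_0$ of norm less than $\delta$ then restores $\Delta_0G(\mathbf i\omega_0)x=-x$. So we may assume $0<\omega_0<\infty$, with all matrices within $\delta$ of $[0,1]\Delta_0$ lying in $\mathcal U(k'\mathbf X)$.

Let $V$ be the open neighbourhood of $[0,1]$ of radius $\delta/(2\|\Delta_0\|)$. There is a real polynomial $p$ with $p(0)=0$, $p(1)=1$ and $p(\mathbf D_1)\subset V$. To obtain it, take the Riemann map $F$ of the open unit disc onto $V$ with $F(0)=0$ and $F'(0)>0$. By symmetry it has real coefficients. Truncate the Taylor series of $z\mapsto F(F^{-1}(1)z)$ at a high order and divide by the value at $1$.

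With entrywise real and imaginary parts and $\eta>0$, set
$$b(s)=\frac{\eta s}{s^2+\eta s+\omega_0^2},\qquad\Delta(s)=p(b(s))\Big(\operatorname{Re}\Delta_0+\frac{s-\omega_0}{s+\omega_0}\operatorname{Im}\Delta_0\Big).$$
Then $\Delta\in\mathcal{RH}_\infty^{n\times n}$ and $\Delta(\mathbf i\omega_0)=\Delta_0$. We have $|b(\mathbf i\omega)|\leqslant1$. As $\eta\to0$, $b(\mathbf i\omega)\to0$ uniformly for $\omega\geqslant0$ outside any neighbourhood of $\omega_0$. Hence $\Delta(\mathbf i\omega)-p(b(\mathbf i\omega))\Delta_0\to0$ uniformly on $[0,\infty]$. For small $\eta$, $\Delta$ is admissible for $k'\mathbf X$ and destabilises the loop. This proves (2).

Theorem 1 and (2) give $K_*\leqslant L_m(\kappa)K_m$. For sharpness, note that both lower bounds in Theorem 1 use real matrices $G$ and regions with $\mathbf D_1\subseteq\mathbf X\subseteq\mathbf D_\kappa$. For $0<\delta<1$, replace such a region by
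$$\mathbf X^\delta:=\bigcup_{z\in\mathbf X}\operatorname{co}(\{z\}\cup\mathbf D_\delta).$$
This region belongs to $\mathfrak R_\kappa$. It is strictly star-shaped, since it contains $\tau\mathbf X^\delta+(1-\tau)\mathbf D_\delta$ for $\tau\in[0,1]$. It also satisfies $\mathbf X\subseteq\mathbf X^\delta\subseteq\mathbf X+\mathbf D_\delta$.

The enlargement does not increase $k_m$. It preserves MRN for small $\delta$, since otherwise a limit of singularising matrices and their axes would contradict MRN for $(G,\mathbf X)$. Applying (2) to the static plant $G$ completes the proof. ∎

## V. CONCLUSIONS

For compact star-shaped regions with radial ratio $\kappa$, we have found the exact worst-case loss of the circular-hull test with any number of axes. When $\kappa^{1/(m+1)}\geqslant2/\sqrt3$, or when sections have at most two components, that loss is $\kappa^{1/(m+1)}$ and no other use of $m$ SRGs reduces it. We have also shown that, once the axis may depend on the plant, exactness is governed by the individual indentations of the region and by its outermost section.

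One case is not settled. If $\kappa^{1/(m+1)}<2/\sqrt3$ and sections may have three or more components, our results place the loss of the best possible rule only between $\kappa^{1/(m+1)}$ and $L_m(\kappa)$.

## APPENDIX

### A. Proof of Lemma 2

We may assume $\|T\|>1$. Let $\zeta_1,\zeta_2,\zeta_3$ be the vertices of the triangle.

**Step 1: Möbius normalisation.** For $|a|\leqslant1$ put $T_a=(T-aI)(I-\bar aT)^{-1}$. For $|a|<1$, this matrix has spectral radius less than $1$. We claim that it satisfies the hypothesis with vertices $\zeta_k'=(\zeta_k-a)/(1-\bar a\zeta_k)$.

Write $x=(I-\bar aT)u$. Then
$$\|x\|^2-\|T_ax\|^2=(1-|a|^2)(\|u\|^2-\|Tu\|^2).$$
If this vanishes, normalise $\|u\|=\|Tu\|=1$ and write $\langle u,Tu\rangle=\sum_kp_k\zeta_k$, with $p_k>0$ and $\sum_kp_k=1$. Expanding gives
$$\|x\|^2=\sum_kp_k|1-\bar a\zeta_k|^2,\qquad\langle x,T_ax\rangle=\sum_kp_k|1-\bar a\zeta_k|^2\zeta_k',$$
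which proves the claim.

For $|a|=1$ we have $T_a=-aI$, so $\|T_a\|$ attains its maximum inside the disc. Replace $T$ by a maximiser, which does not decrease the norm. Since the disc automorphisms form a group, the maximum is now attained at $a=0$.

Let $\sigma=\|T\|>1$, and choose unit vectors with $Te=\sigma f$ and $T^{\mathsf H}f=\sigma e$. From $T_a=T-aI+\bar aT^2+O(|a|^2)$ we obtain
$$\sigma\geqslant\operatorname{Re}\langle f,T_ae\rangle=\sigma+(\sigma^2-1)\operatorname{Re}\big(a\langle f,e\rangle\big)+O(|a|^2).$$
Therefore $\langle f,e\rangle=0$.

**Step 2: a positive form.** Let $H_k$ be the Hermitian matrix for which $\langle x,H_kx\rangle$ is the $k$th barycentric coordinate of $\langle x,Tx\rangle$, for every unit $x$. Then $\sum_kH_k=I$ and $\sum_k\zeta_kH_k=T$.

Put $J=I-T^{\mathsf H}T$. By hypothesis, $\langle x,H_kx\rangle>0$ whenever $x\neq0$ and $\langle x,Jx\rangle=0$. Finsler's lemma [13] states that in this situation $P_k:=H_k+t_kJ\succ0$ for some real $t_k$. Set
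$$t=\sum_kt_k,\qquad\tau=\sum_k\zeta_kt_k,\qquad Q=I+tJ.$$
As in the usual proof of Mirman's theorem, we use the identity
$$\sum_k\langle y-\zeta_kx,P_k(y-\zeta_kx)\rangle=\langle x,Qx\rangle+\langle y,Qy\rangle-2\operatorname{Re}\langle y,(T+\tau J)x\rangle.\tag{3}$$
The left side is positive unless $x=y=0$.

**Step 3: $t>0$.** Taking $y=Tx$ in (3) gives
$$(1+t)J+tT^{\mathsf H}JT-\tau T^{\mathsf H}J-\bar\tau JT\succ0.\tag{4}$$
Consider the Hermitian form
$$q(\xi_0,\xi_1)=(1+t)|\xi_0|^2+t|\xi_1|^2-2\operatorname{Re}(\tau\bar\xi_1\xi_0).$$
Evaluating (4) on eigenvectors shows that $q(1,\mu)>0$ for each eigenvalue $\mu$ of $T$, because $|\mu|<1$.

Suppose $t=q(0,1)\leqslant0$. Then $q$ has exactly one positive eigenvalue, so
$$q=|\alpha_1\xi_0+\beta_1\xi_1|^2-|\alpha_2\xi_0+\beta_2\xi_1|^2,$$
where the second term may vanish. With $B_i=\alpha_iI+\beta_iT$, inequality (4) reads $B_1^{\mathsf H}JB_1-B_2^{\mathsf H}JB_2\succ0$.

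Since $q(1,\mu)>0$ on the spectrum, $B_1$ is invertible and $C=B_2B_1^{-1}$ has spectral radius less than $1$. Hence $S:=J-C^{\mathsf H}JC\succ0$ and $J=\sum_{j\geqslant0}(C^j)^{\mathsf H}SC^j\succ0$. This contradicts $\|T\|>1$.

**Step 4: the bound.** By Steps 1 and 3,
$$\langle e,Qe\rangle=1-t(\sigma^2-1),\qquad\langle f,Qf\rangle\leqslant1+t,\qquad\langle f,(T+\tau J)e\rangle=\sigma.$$
Restrict (3) to $x\in\mathbb Re$ and $y\in\mathbb Rf$. Positive definiteness gives $\sigma^2<(1+t)\big(1-t(\sigma^2-1)\big)$. Consequently
$$\sigma^2<\frac{(1+t)^2}{1+t+t^2}=\frac43-\frac{(1-t)^2}{3(1+t+t^2)}\leqslant\frac43.$$

**Sharpness.** For $T=\left[\begin{smallmatrix}0&\sigma\\0&0\end{smallmatrix}\right]$ with $\sigma>1$, the condition $\|x\|=\|Tx\|=1$ gives $|\langle x,Tx\rangle|=\sqrt{1-\sigma^{-2}}$. For every $\sigma<2/\sqrt3$, this is less than $1/2$, the inradius of an inscribed equilateral triangle. ∎

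### B. Proof of Theorem 1

**Upper bound.** Put $\lambda=L_m(\kappa)$, or $\lambda=\kappa^{1/(m+1)}$ if all sections have at most two components. Since $\mathfrak R_\kappa$ is invariant under scaling, it suffices to show that MRN for $(G,\mathbf X)$ implies that $(G,\mathbf X/\lambda)$ passes the test.

Let $\gamma_0=1/\|G\|$. As $W_{\gamma_0}\neq\emptyset$ and $\operatorname{chd}\mathbb T=\mathbf D_1$, Lemma 1 gives $\gamma_0>r$. If $\lambda=\kappa$, then $\mathbf X/\lambda\subseteq\mathbf D_r$ and any axis works.

Otherwise, either $\lambda\geqslant2/\sqrt3$ or all sections have at most two components. Put $\gamma_j=\lambda^j\gamma_0$ for $j=1,\dots,m$. If $A_{\gamma_j}$ is empty, choose $\theta_j$ arbitrarily. If not, Lemma 3 places $N_{\gamma_j}$ in the cap of one gap, and we let $e^{\mathbf i\theta_j}$ be its midpoint. In both cases
$$\ell_{\theta_j}(N_{\gamma_j})\cap\ell_{\theta_j}(\operatorname{co}A_{\gamma_j})=\emptyset.$$
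The section of $\mathbf X/\lambda$ at radius $\gamma$ is $A_{\lambda\gamma}$. There are three cases.

- If $\gamma<\gamma_0$, then $W_\gamma$ is empty.
- If $\gamma_{j-1}\leqslant\gamma\leqslant\gamma_j$, then $W_\gamma\subseteq N_{\gamma_j}$ and $A_{\lambda\gamma}\subseteq A_{\gamma_j}$, so $\theta_j$ works.
- If $\gamma>\gamma_m$, then $\lambda\gamma>\lambda^{m+1}r\geqslant\kappa r$, so $A_{\lambda\gamma}$ is empty.

**Lower bound.** The case $\kappa=1$ is trivial, so let $\kappa>1$. Theorem 2, whose proof does not use Theorem 1, gives the bound $\kappa^{1/(m+1)}$ for both suprema.

For the other term, let $\mathbf X$ be the union of $\mathbf D_1$ and the three segments $[0,\kappa e^{2\pi\mathbf ij/3}]$, $j=0,1,2$. Take
$$G=\begin{bmatrix}0&1/\gamma_0\\0&0\end{bmatrix},\qquad\max\{1,\kappa\sqrt3/2\}<\gamma_0<\kappa.$$
For $\gamma_0\leqslant\gamma\leqslant\kappa$, the points of $W_\gamma$ have modulus $\sqrt{1-\gamma_0^2/\gamma^2}<1/2$, while $\operatorname{chd}A_\gamma$ is the boundary of an inscribed equilateral triangle. So MRN holds and $k_*\geqslant1$.

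For $k=\gamma_0/\kappa$, the section of $k\mathbf X$ at radius $\gamma_0$ consists of the three vertices. Its convex hull contains $W_{\gamma_0}=\{0\}$, so no axis works at this radius. Hence $k_*/k_m\geqslant\kappa/\gamma_0$, which can be made arbitrarily close to $\min\{\kappa,2/\sqrt3\}$. ∎

### C. Proof of Theorem 2

We take $G=-M^{-1}$ with $M$ normal and invertible, so that $\mathbf{SRG}^{-1}_\theta(-G)=\mathbf{SRG}_\theta(M)$. The idea is to prepare $m+1$ places where an extra eigenvalue can be inserted, such that each axis detects at most one of them.

**Lemma 4.** *Let $M$ be normal and invertible, and let $G=-M^{-1}$.*

1. *If a closed disc contains $\gamma A_\gamma$ and no eigenvalue of $M$, then $W_\gamma\cap\operatorname{co}A_\gamma=\emptyset$.*
2. *Let $\rho e^{\mathbf i\alpha}$ and $\rho e^{\mathbf i\beta}$ be eigenvalues of $M$, with $\alpha<\varphi<\beta<\alpha+2\pi$. Then $\mathbf{SRG}_\theta(M\oplus\rho e^{\mathbf i\varphi})=\mathbf{SRG}_\theta(M)$ whenever*
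$$\theta\notin\Big(\frac{\alpha+\varphi}2,\frac{\varphi+\beta}2\Big)+\pi\mathbb Z.\tag{5}$$

*Proof.* Let the disc have centre $c$ and radius $\delta$. The affine function $w\mapsto\gamma^2-2\gamma\operatorname{Re}(\bar cw)+|c|^2$ is at most $\delta^2$ on $A_\gamma$. On $W_\gamma$ it takes values $\|(M-cI)u\|^2>\delta^2$, with $\|u\|=1$. This proves item 1.

The $\theta$-SRG is determined by the set of pairs $(\ell_\theta(\langle u,Mu\rangle),\|Mu\|^2)$ over unit vectors $u$. This set is the convex hull of the pairs $(\ell_\theta(\mu),|\mu|^2)$ over the eigenvalues $\mu$. The new eigenvalue therefore changes nothing if $\cos(\varphi-\theta)$ lies between $\cos(\alpha-\theta)$ and $\cos(\beta-\theta)$. By the sum-to-product formula, this fails only if
$$\sin\Big(\theta-\frac{\alpha+\varphi}2\Big)\sin\Big(\frac{\varphi+\beta}2-\theta\Big)>0,$$
which (5) excludes. ∎

We call the interval in (5) the *window* of the new eigenvalue. Put $\Lambda=\kappa^{1/(m+1)}$, and let $j$ range over $0,\dots,m$.

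**The union of sectors.** Let $\rho_j=\Lambda^{j+1}/\lambda$, which lies in $(\Lambda^j,\Lambda^{j+1})$. Let $d>0$ be the least distance between any $\rho_j$ and any of $1,\Lambda,\dots,\Lambda^{m+1}$. Choose $0<\varepsilon<\min\{1/10,d/\kappa\}$, put $\psi_j=5^{-j}\varepsilon$, and define
$$\mathbf X=\mathbf D_1\cup\bigcup_{j=0}^m\big\{\gamma e^{\mathbf i(\pi/4+\varphi)}:0\leqslant\gamma\leqslant\Lambda^{j+1},\ 0\leqslant\varphi\leqslant2\psi_j\big\}.$$
Let $M$ be a direct sum of real $2\times2$ scaled rotations whose eigenvalues are
$$\rho_je^{\mathbf i(\pi/4-\psi_j)},\qquad\rho_je^{\mathbf i(\pi/4+3\psi_j)}$$
and their conjugates. Repeat one block, so that the size is $4m+6$.

For $\gamma\leqslant1$ the set $W_\gamma$ is empty. For $\Lambda^j<\gamma\leqslant\Lambda^{j+1}$, the arc $\gamma A_\gamma$ lies in the disc with centre $\gamma e^{\mathbf i(\pi/4+\psi_j)}$ and radius $\gamma\psi_j$. This radius is less than $d$, so the disc contains no eigenvalue of modulus $\rho_i$ with $i\neq j$. Seen from the origin, the disc has half-angle $\arcsin\psi_j<2\psi_j$, so it contains none of modulus $\rho_j$ either. Lemmas 4 and 1 give MRN.

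Now put $z_j=\rho_je^{\mathbf i(\pi/4+2\psi_j)}\in\mathbf X/\lambda$. The windows of $z_j$ and $\bar z_j$ are
$$\pm\big(\pi/4+\psi_j/2,\ \pi/4+5\psi_j/2\big).$$
These $2m+2$ intervals are disjoint modulo $\pi$. Given $m$ axes, there is therefore an index $j$ for which neither window contains an axis.

Obtain $M'$ by replacing the repeated block with one whose eigenvalues are $z_j$ and $\bar z_j$, and put $G'=-(M')^{-1}$. By Lemma 4, the $m$ SRGs are unchanged. However, $z_jI\in\mathcal U(\mathbf X/\lambda)$ and $\det(I+z_jG')=0$.

**The convex region.** Now let $B=\Lambda/5>4$, $\lambda=B/4$ and $\rho_j=5\Lambda^j$. Define
$$\mathbf X=\{z\in\mathbf D_\kappa:\operatorname{Re}z\geqslant-1,\ -1\leqslant\operatorname{Im}z\leqslant B\}.$$
On the circle of radius $\rho_j$, choose three points $p_j,z_j,q_j$ as follows. The points $p_j$ and $z_j$ lie in the right half-plane, with imaginary parts $-2$ and $4$. For $j\geqslant1$, $q_j$ lies in the right half-plane with imaginary part $3B$. Finally, $q_0=-2+\mathbf i\sqrt{21}$. Let $M$ be diagonal with entries $p_j$ and $q_j$, one of them repeated.

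Only radii $5\leqslant\gamma\leqslant\kappa$ matter for MRN. Put $s=\sqrt{\gamma^2-1}$.

- If $\gamma\leqslant2B$, use the disc with centre $s+\mathbf is$ and radius $s+1$. It contains the arc of $\gamma\mathbb T$ in the quadrant $\{\operatorname{Re}z\geqslant-1,\ \operatorname{Im}z\geqslant-1\}$. It lies in that quadrant, so it misses $p_0$ and $q_0$. It also lies in $\mathbf D_{6B}$, and $6B<\rho_1$.
- If $\gamma>2B$, then $\gamma A_\gamma$ is an arc from $s-\mathbf i$ to a point $b$ with $\operatorname{Im}b=B$. Use the disc tangent to the line $\operatorname{Im}z=-1$ at $s-\mathbf i$ whose boundary passes through $b$. It contains the arc. The chord makes an angle below $\pi/12$ with the vertical, so the radius is at most $(B+1)/(2\cos^2(\pi/12))<B+1<s$. The disc thus lies in $\{\operatorname{Re}z>0,\ -1\leqslant\operatorname{Im}z<3B\}$, which contains no eigenvalue.

So MRN holds by Lemmas 4 and 1.

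Each $z_j$ belongs to $\mathbf X/\lambda$. Its window has lower end
$$\tfrac12\big(\arcsin(4/\rho_j)-\arcsin(2/\rho_j)\big)\geqslant1/\rho_j.$$
Its upper end is less than $\arg q_j$. This is less than $\pi$ for $j=0$, and less than $5B/\rho_j=1/\rho_{j-1}$ for $j\geqslant1$. The $m+1$ windows are therefore disjoint modulo $\pi$. Replacing the repeated entry by a $z_j$ whose window contains no axis gives $G'$. ∎

### D. Proof of Theorem 3

Statement 1 implies statement 2 trivially.

**Sufficiency of (a) and (b).** Let MRN hold. If $N_R$ is empty, any axis works. Otherwise, by (b) and Lemma 3, $N_R$ lies in the cap of a gap $(\theta-h_R,\theta+h_R)$ of $A_R$.

Fix $\gamma\leqslant R$. By (a), this gap contains at most one gap of $A_\gamma$, and the two have the same midpoint. Let $h_\gamma$ be the half-width of the smaller gap, or $0$ if there is none. Then $e^{\mathbf i(\theta\pm\varphi)}\in A_\gamma$ for $h_\gamma\leqslant\varphi\leqslant h_R$. So every $w\in\mathbf D_1$ with $\cos h_R\leqslant\ell_\theta(w)\leqslant\cos h_\gamma$ lies in $\operatorname{chd}A_\gamma$.

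It follows that $\ell_\theta>\cos h_\gamma$ on $W_\gamma$, whereas $\ell_\theta\leqslant\cos h_\gamma$ on $A_\gamma$. The axis $\theta$ works at every radius.

**Necessity of (b).** Suppose $w_0\in\operatorname{co}A_R\setminus\operatorname{chd}A_R$. Choose unit vectors $e,f\in\mathbb C^2$ with $\langle f,e\rangle=w_0$, and put $G=-fe^{\mathsf H}/R$. Then $W_\gamma=\emptyset$ for $\gamma<R$, and $W_R=\{w_0\}$. By Lemma 1, MRN holds and every axis fails.

**Necessity of (a).** We index sections by $\nu=\gamma^2$. Suppose a gap at level $\nu_*$ violates (a). For $\nu\in[\nu_*,R^2]$, write the gap containing it as
$$I(\nu)=(a(\nu),b(\nu))=(c(\nu)-h(\nu),\,c(\nu)+h(\nu)),$$
with the angles chosen so that these intervals are nested. Then $h$ is nondecreasing, $c$ is not constant, and
$$|c(\nu')-c(\nu)|\leqslant h(\nu')-h(\nu)\qquad(\nu\leqslant\nu').\tag{6}$$
Both functions are left-continuous, since $\mathbf X$ is closed.

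We use plants $G=-M^{-1}$ with
$$M=\operatorname{diag}\big(\sqrt\nu\,e^{\mathbf i\varphi},\sqrt{\nu'}e^{\mathbf i\varphi'}\big),\qquad\nu<\nu',\quad\varphi\in I(\nu),\quad\varphi'\in I(\nu').$$
For $t\in[0,1]$ put $\nu_t=(1-t)\nu+t\nu'$. The only nonempty sets $W_\gamma$ are $W_{\sqrt{\nu_t}}=\{w_t\}$, where
$$w_t=\frac{(1-t)\sqrt\nu\,e^{\mathbf i\varphi}+t\sqrt{\nu'}e^{\mathbf i\varphi'}}{\sqrt{\nu_t}}.\tag{7}$$
MRN holds if every $w_t$ lies in the cap of $I(\nu_t)$.

We claim that passing the one-axis test forces
$$\varphi+a(\nu)<\varphi'+b(\nu').\tag{8}$$
Suppose $\theta$ works, and fix $\zeta\in A_R$. Since $\zeta$ belongs to every section under consideration, $\ell_\theta(w_t)-\ell_\theta(\zeta)$ never vanishes. Replacing $\theta$ by $\theta+\pi$ if needed, we may take it positive for all $t$. Then $\ell_\theta(w_t)$ exceeds the maximum of $\ell_\theta$ on the section at level $\nu_t$.

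At $t=0$, this says that the closed arc centred at $\theta$ and ending at $\varphi$ lies in $I(\nu)$. Choosing the representative $\theta\in I(\nu)\subseteq I(\nu')$ gives $2\theta-\varphi>a(\nu)$. At $t=1$ we similarly obtain $2\theta-\varphi'<b(\nu')$. This proves (8).

It remains to obtain MRN while violating (8). We may conjugate $\mathbf X$ and $G$, which reverses the sign of $c$.

*Case 1: $c$ has a jump.* We may assume $c(\nu+)<c(\nu)$. Fix $0<\eta<\min\{h(\nu),\,c(\nu)-c(\nu+)\}$, and put
$$\varphi=b(\nu)-\eta,\qquad\varphi'=a(\nu+)+\eta.$$
The segment from $e^{\mathbf i\varphi}$ to $e^{\mathbf i\varphi'}$ lies in the cap of the arc $(a(\nu+),b(\nu+))$. For $\nu'$ close to $\nu$, so do all the $w_t$. This cap is contained in the cap of $I(\nu_t)$ for $t>0$, and $w_0$ lies in the cap of $I(\nu)$. Hence MRN holds.

As $\nu'\downarrow\nu$, inequality (8) reads $2c(\nu)-\eta<2c(\nu+)+\eta+o(1)$, which is false.

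*Case 2: $c$ is continuous.* By (6), we can write $c=C\circ h$, where $C$ is $1$-Lipschitz and is constant across the jumps of $h$. Since $C$ is not constant, $C'\neq0$ on a subset of positive measure of the range of $h$. The monotone function $\Gamma(y)=\max\{\nu:h(\nu)\leqslant y\}$ has a finite derivative almost everywhere.

Choose $y<h(R^2)$ in the range of $h$, not an endpoint of a jump, at which both derivatives exist and $C'(y)\neq0$. We may assume $C'(y)=-s$ with $0<s\leqslant1$. Put $\nu=\Gamma(y)$, so that $h(\nu)=y\in(0,\pi)$. As $\nu'\downarrow\nu$, the number $D:=h(\nu')-y$ is positive and tends to zero, and
$$\nu'-\nu=O(D),\qquad c(\nu')=c(\nu)-sD+o(D).$$

For small $\varepsilon>0$, the quotient $(h(\nu')-y)/(\nu'-\nu)$ therefore has a positive infimum over $(\nu,\nu+\varepsilon]$. Choose $\nu'$ attaining this infimum within a factor $1+\varepsilon$. Then, uniformly in $t$ as $\varepsilon\to0$,
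$$h(\nu_t)=y+u_tD,\qquad\frac t{1+\varepsilon}\leqslant u_t\leqslant1,\qquad c(\nu_t)=c(\nu)-su_tD+o(D).$$
Take
$$\varphi=c(\nu)+y-\tfrac34sD,\qquad\varphi'=c(\nu)-y-\big(1+\tfrac14s\big)D.$$
The coefficients of $e^{\mathbf i\varphi}$ and $e^{\mathbf i\varphi'}$ in (7) are $1-t+O(D)$ and $t+O(D)$, and their sum is $1+O(D^2)$. Expanding the cosines about $y$ gives
$$\begin{aligned}\ell_{c(\nu_t)}(w_t)-\cos h(\nu_t)&=D\sin y\,\big[\tfrac34s-t(1+s)+u_t(1-s+2st)\big]+o(D)\\&\geqslant D\sin y\,\big[\tfrac34s-2st(1-t)\big]+o(D)\\&\geqslant\tfrac14sD\sin y+o(D).\end{aligned}$$
For small $\varepsilon$, every $w_t$ thus lies in the required cap, and MRN holds. On the other hand,
$$\varphi+a(\nu)=2c(\nu)-\tfrac34sD,\qquad\varphi'+b(\nu')=2c(\nu)-\tfrac54sD+o(D),$$
so (8) fails. ∎
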